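\documentclass{amsart}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\bias}{bias}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title[Jointly Conditioned Random Chain Complexes]{Collapse and Universality in Jointly Conditioned Random Chain Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

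\begin{document}

\begin{abstract}
We study matrices with i.i.d.\ entries over a finite field, conditioned all at once on forming a chain complex. The length is fixed and the dimensions grow linearly in $n$. For entries that are biased toward zero and otherwise uniform, we compute the probability of the boundary condition up to a factor $e^{o(n^2)}$. For biases outside finitely many hyperplanes, we show that an explicit set of boundary maps vanishes with high probability, and that the Betti numbers are asymptotically distributed as in a uniformly chosen complex in which those maps are zero. When this set is empty, the same distribution arises for all entry distributions whose Fourier coefficients are no larger in modulus.
\end{abstract}
\maketitle

\section{Introduction}

Much of the interest of random graphs~\cite{ER} and random simplicial complexes~\cite{LM} comes from their phase transitions: the topology changes abruptly as one parameter moves. Catanzaro and Zabka~\cite{CZ} proposed an algebraic counterpart of these models, in which the parameter is a probability distribution $\varphi$ on a finite field. The boundary matrices receive i.i.d.\ entries from $\varphi$, subject to forming a chain complex. They analyzed the uniform distribution. Here we ask what happens when $\varphi$ moves away from it.

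Write $\F=\F_q$, where $q$ is a prime power. A {\em chain complex of length $L$} is a sequence of matrices
\[
\F^{n_0}\xleftarrow{A_1}\F^{n_1}\xleftarrow{A_2}\cdots\xleftarrow{A_L}\F^{n_L}
\]
satisfying the {\em boundary condition} $A_mA_{m+1}=0$ for $1\le m<L$. Put $r_m=\rank A_m$ and $r_0=r_{L+1}=0$. The {\em rank vector} $r$ determines the Betti numbers $\beta_m=n_m-r_m-r_{m+1}$, and conversely.

There are two ways to impose the boundary condition. The formulas of~\cite{CZ} draw $A_{m+1}$ given $A_m$, one degree at a time. We take the definition in~\cite{CZ} literally and condition all the matrices {\em jointly}. The two measures differ even for uniform entries: if $L=2$ and every $n_m=1$, then $A_1=0$ has probability $1/q$ under the first and $q/(2q-1)$ under the second. Under joint conditioning, each map is affected by the maps on both sides of it. Moreover, the boundary condition typically has probability $e^{-\Theta(n^2)}$ in dimensions of order $n$, so facts that hold with high probability for i.i.d.\ matrices need not survive it.

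\subsection*{Main Results}
Fix $q$, $L$, and positive numbers $\alpha_0,\dots,\alpha_L$. Throughout,
\[
n_m=\alpha_mn+o(n),\qquad n\to\infty,
\]
and we write $N_m=n_{m-1}n_m$ and $[L]=\{1,\dots,L\}$. Let $A_1,\dots,A_L$ be independent, with the entries of $A_m$ i.i.d.\ from $\varphi_m$. Let $Z$ be the probability of the boundary condition. The {\em random chain complex} is $(A_1,\dots,A_L)$ conditioned on this event, and $\bP$ refers to its law unless we say otherwise.

For $u\in[0,1]$, let $\pi_u$ be the distribution on $\F$ with $\pi_u(0)=q^{u-1}$ that gives equal mass to the nonzero elements. Thus $\pi_0$ is uniform and $\pi_1$ is the point mass at $0$. This family is the analogue of the Erd\H{o}s--R\'enyi model. Given $u_1,\dots,u_L\in[0,1]$, define the {\em energy} of a set $S\subseteq[L]$ by
\begin{equation}\label{eq:energy}
\cE(S)=\min_{\rho}\ \frac12\sum_{m=0}^L(\alpha_m-\rho_m-\rho_{m+1})^2-\sum_{m\in S}u_m\alpha_{m-1}\alpha_m .
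\end{equation}
The minimum is over real $\rho_m\ge0$ with $\rho_m+\rho_{m+1}\le\alpha_m$ for all $m$, and $\rho_m=0$ for $m\in S\cup\{0,L+1\}$. A set of least energy is a {\em ground state}. The difference of two energies is a non-constant affine function of $u$, so the ground state is unique for $u$ outside finitely many hyperplanes. Finally, put $\kappa=\frac12\sum_{m=0}^L\alpha_m^2-\sum_{m=1}^L\alpha_{m-1}\alpha_m$.

\begin{bigthm}\label{thm:A}
If $\varphi_m=\pi_{u_m}$ for all $m$, then
\[
\lim_{n\to\infty}\frac{\log_qZ}{n^2}=\kappa-\min_{S\subseteq[L]}\cE(S).
\]
If every $u_m<1$, the same holds when each $\varphi_m$ is a translate of $\pi_{u_m}$. In particular, this determines the limit for all distributions of full support on $\F_2$.
\end{bigthm}

The second result describes the complex itself. Set $(k)_q=\prod_{i=1}^k(1-q^{-i})$. Let $P_S$ be the probability distribution on rank vectors with $r_m=0$ for $m\in S$ given by
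\[
P_S(r)\ \propto\ \prod_{m=0}^L\frac{q^{-\beta_m^2/2}}{(\beta_m)_q\,(r_m)_q}.
\]
By Lemma~\ref{lem:count}, this is the law of the ranks of a complex chosen uniformly among those with $A_m=0$ for $m\in S$. Also set
\[
Z_S=q^{\sum_{m\in S}u_mN_m-\sum_{m\in[L]}N_m}\cdot\#\{\text{complexes with }A_m=0\text{ for }m\in S\}.
\]

\begin{bigthm}\label{thm:B}
Let $\varphi_m=\pi_{u_m}$ for all $m$, and suppose that there is a unique ground state $S$. Then the following hold for some $c>0$.
\begin{enumerate}
\item With probability $1-O(e^{-cn})$, we have $A_m=0$ for every $m\in S$, while for every $m\notin S$ neither $A_m$ nor its transpose annihilates a nonzero vector with at most $cn$ nonzero entries.
\item $Z=(1+o(1))Z_S$.
\item The total variation distance between the law of the rank vector and $P_S$ tends to $0$.
\end{enumerate}
\end{bigthm}

So each boundary map either collapses to zero or contributes to homology as if its entries were unbiased. The third result allows arbitrary distributions. Define
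\[
\bias(\varphi)=\log_q\Bigl(1+(q-1)\max_{\chi\neq1}\Bigl|\sum_{x\in\F}\varphi(x)\chi(x)\Bigr|\Bigr),
\]
where $\chi$ runs over the nontrivial additive characters. Then $\bias(\pi_u)=u$.

\begin{bigthm}\label{thm:C}
Suppose that $\emptyset$ is the unique ground state for $u_1,\dots,u_L$. Let $\varphi_m$ be any distributions with $\bias(\varphi_m)\le u_m$. Then $Z=(1+o(1))Z_\emptyset$, and the total variation distance between the law of the rank vector and $P_\emptyset$ tends to $0$.
\end{bigthm}

\begin{remark}
Take dimensions $(n,3n,2n)$ over $\F_2$, with entries equal to $0$ with probability $p\in[1/2,1)$. For $p<2^{-2/3}$ the Betti numbers are bounded in probability, and asymptotically their law does not depend on $p$. For $p>2^{-2/3}$ they equal $(n,n,0)$ with high probability (Corollary~\ref{cor:three}). When all dimensions are equal and $L\geq 3$ is odd, any fixed bias toward zero, however small, changes the limiting law (Corollary~\ref{cor:constant}).
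\end{remark}

Uniqueness of the ground state cannot be dropped from Theorem~\ref{thm:B} (Remark~\ref{rem:tie}). Theorem~\ref{thm:A} shows that $Z$ exceeds $Z_\emptyset$ by a factor $e^{\Theta(n^2)}$ for the laws $\pi_{u_m}$ once $\emptyset$ ceases to be a ground state. We do not claim that Theorem~\ref{thm:C} gives the exact range of universality for every individual $\varphi$.

\subsection*{Related Work}
Ginzburg and Pasechnik~\cite{GP} found the homology of a uniformly random matrix $D$ with $D^2=0$. Ababneh and Kahle~\cite{AK} study jointly conditioned complexes over $\mathbb R$, starting from a bounded density. There the measure lives on the largest strata of the variety of complexes~\cite{DS} whatever the density, and in the cases they treat the homology is as small as the Euler characteristic allows. Theorem~\ref{thm:B} shows that both features can fail over a finite field. We know of no earlier result on jointly conditioned complexes over a finite field with non-uniform entries. For a single unconditioned matrix, universality of the rank is well understood~\cite{KK,Wood}.

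Our tools come from coding theory. Lemma~\ref{lem:sam} is a case of Samorodnitsky's inequality~\cite{Sam}, which was extended to larger alphabets in~\cite{AHO}. It is combined with minimum distance in, for example,~\cite{KH}. The measure $\nu_V$ below encodes the EXIT function of a code~\cite{Kud}. Pfister, Sprumont and Z\'emor~\cite{PSZ} proved that tensor products of codes near erasure capacity remain near capacity. Proposition~\ref{prop:tensor} is an inequality of this kind for arbitrary codes, which we need because the conditioning may favor atypical subspaces. Our uses of H\"older's inequality are in the spirit of chessboard estimates~\cite{FL}.

\subsection*{Outline}
Section~\ref{sec:prelim} collects preliminary lemmas. Section~\ref{sec:tensor} proves the main estimate: on tensor products of subspaces, the biased measure is dominated by a small family of uniform measures on subspaces. Section~\ref{sec:A} deduces Theorem~\ref{thm:A}. Section~\ref{sec:BC} proves Theorems~\ref{thm:B} and~\ref{thm:C} and works out examples.

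\section{Preliminaries}\label{sec:prelim}

We write $|x|$ for the {\em weight}, or number of nonzero entries, of a vector or matrix, and $\F^R$ for the space of vectors supported in a set $R$. For a distribution $\varphi$ on $\F$ and $C\subseteq\F^N$, we write $\varphi(C)$ for the product measure of $C$. We fix a nontrivial additive character $\chi$ and put $\hat f(y)=\sum_xf(x)\chi(x\cdot y)$. The letter $c$ denotes a positive constant that does not depend on $n$ and may change from line to line.

\begin{lemma}\label{lem:count}
The number of complexes with rank vector $r$ is
\[
\prod_{m=0}^Lq^{(n_m^2-\beta_m^2)/2}\frac{(n_m)_q}{(\beta_m)_q\,(r_m)_q},
\]
provided that all $r_m,\beta_m\ge0$. Consequently
\begin{equation}\label{eq:ZS}
\log_qZ_S=n^2\bigl(\kappa-\cE(S)\bigr)+o(n^2).
\end{equation}
\end{lemma}

\begin{proof}
The flag $\im A_{m+1}\le\ker A_m\le\F^{n_m}$ can be chosen in
\[
q^{(n_m^2-r_m^2-r_{m+1}^2-\beta_m^2)/2}\frac{(n_m)_q}{(r_m)_q(r_{m+1})_q(\beta_m)_q}
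\]
ways. Given the flags, there are $|\mathrm{GL}_{r_m}(\F)|=q^{r_m^2}(r_m)_q$ choices for $A_m$. This gives the count. For~\eqref{eq:ZS}, note that $1/4<(k)_q\le1$, that there are $O(n^L)$ rank vectors, and that the rank vectors divided by $n$ approximate the polytope in~\eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\bias(\varphi)\le u$ and $C$ is a subspace of $\F^N$, then
\[
|\varphi(C)-\pi_0(C)|\le\pi_u(C)-\pi_0(C).
\]
In particular, $\varphi(C)\le\pi_u(C)$ and $\pi_0(C)\le\pi_u(C)$.
\end{lemma}

\begin{proof}
Poisson summation gives $\varphi(C)=\pi_0(C)\sum_{y\in C^\perp}\prod_i\hat\varphi(y_i)$. The term $y=0$ contributes $\pi_0(C)$. For $t\ne0$ we have $|\hat\varphi(t)|\le(q^u-1)/(q-1)=\hat\pi_u(t)$.
\end{proof}

A {\em subspace mixture} is a non-negative linear combination of indicator functions of subspaces. Subspace mixtures are closed under products, composition with linear maps, and the Fourier transform. Each attains its maximum at $0$. The mass function of $\pi_u^{\otimes N}$ is an example.

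\begin{definition}
Let $V\le\F^a$. Let $\tau_1,\dots,\tau_a$ be independent and uniform on $[0,1]$, and put $R_t=\{i:\tau_i>t\}$. Set
\[
\xi_i=\max_{v\in V,\ v_i\ne0}\ \min\{\tau_j:j\ne i,\ v_j\ne0\},
\]
where an empty maximum is $0$ and an empty minimum is $1$. Let $\nu_V$ be the sum of the laws of $\xi_1,\dots,\xi_a$, a measure of mass $a$ on $[0,1]$. Define
\[
G_V(t)=\int(x-t)_+\,d\nu_V(x),\qquad D_V(t)=\int(t-x)_+\,d\nu_V(x).
\]
\end{definition}

Note that $\xi_i$ is independent of $\tau_i$. For $t<1$, we have $\xi_i>t$ exactly when some $v\in V\cap\F^{R_t\cup\{i\}}$ has $v_i\neq0$.

\begin{lemma}\label{lem:profile}
For $t\in[0,1]$,
\[
G_V(t)=\bE\dim(V\cap\F^{R_t}),\qquad D_V(t)=G_V(t)-\dim V+ta=\bE\dim(V^\perp\cap\F^{R_t^c}).
\]
In particular, $\int x\,d\nu_V=\dim V$.
\end{lemma}

\begin{proof}
Add the coordinates in decreasing order of $\tau_i$. Coordinate $i$ raises the dimension exactly when $\xi_i>\tau_i$. So $\dim(V\cap\F^{R_t})=\#\{i:t<\tau_i<\xi_i\}$, and taking expectations gives the first formula. The rest follows from $(t-x)_+=(x-t)_+-x+t$ and from $\dim(V^\perp\cap\F^{R^c})=\dim(V\cap\F^R)-\dim V+|R^c|$.
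\end{proof}

\begin{lemma}[Samorodnitsky's inequality]\label{lem:sam}
For every subspace $C\le\F^N$, we have $\pi_u(C)\le\pi_0(C)\,q^{D_C(u)}$.
\end{lemma}

\begin{proof}
Put $F(t_1,\dots,t_N)=\sum_{x\in C}\prod_{i:x_i\ne0}t_i$ and $z=(q^{1-u}-1)/(q-1)$. Then $\pi_u(C)=q^{(u-1)N}F(z,\dots,z)$. Fix $t_2,\dots,t_N\in[0,1]$, and write $F=F_0+(q-1)F_1t_1$, where $F_0$ and $F_1$ collect the vectors with $x_1=0$ and $x_1=1$. The factor $\prod_{i\ge2:x_i\neq0}t_i$ is a subspace mixture, and a subspace has at least as many vectors with $x_1=0$ as with $x_1=1$. Hence $F_1\le F_0$.

By concavity, $1+(q^{1-u}-1)s\le(1+(q-1)s)^{1-u}$ for $s\in[0,1]$. With $s=F_1/F_0$ this reads
\[
\log F(z,t_2,\dots)\le u\log F(0,t_2,\dots)+(1-u)\log F(1,t_2,\dots).
\]
Applying this to each coordinate gives $\log_qF(z,\dots,z)\le G_C(u)$. Now use Lemma~\ref{lem:profile}.
\end{proof}

\section{Tensor Products of Subspaces}\label{sec:tensor}

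For $V\le\F^a$ and $W\le\F^b$, we identify $V\otimes W$ with the space of $a\times b$ matrices whose columns lie in $V$ and whose rows lie in $W$. Given its two neighbors, a boundary map is confined to such a space. Put
\[
\Delta_u(V,W)=\iint(u-xy)_+\,d\nu_V(x)\,d\nu_W(y).
\]

A function $f$ on the subspaces of a vector space is {\em supermodular} if $f(P)+f(P')\le f(P\cap P')+f(P+P')$. An example is $P\mapsto\dim(C\cap P)$ for a fixed subspace $C$. The next lemma is the standard Harder--Narasimhan construction~\cite{HN}.

\begin{lemma}\label{lem:HN}
Let $f$ be non-decreasing and supermodular on the subspaces of $Q$, with $f(0)=0$. There are a chain $0=Q_0<\dots<Q_t=Q$ and numbers $\gamma_1\ge\dots\ge\gamma_t\ge\gamma_{t+1}=0$ such that:
\begin{enumerate}
\item $f(P)-f(Q_{i-1})\le\gamma_i\dim(P/Q_{i-1})$ for $P\ge Q_{i-1}$, with equality at $P=Q_i$;
\item $f(P)\le\sum_i(\gamma_i-\gamma_{i+1})\dim(P\cap Q_i)$ for all $P$, with equality at $P=Q$.
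\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Q_i>Q_{i-1}$ to maximize $\gamma_i=(f(Q_i)-f(Q_{i-1}))/\dim(Q_i/Q_{i-1})$. This gives (1), and taking $P=Q_{i+1}$ in (1) gives $\gamma_{i+1}\le\gamma_i$. By supermodularity and (1),
\begin{align*}
f(P\cap Q_i)-f(P\cap Q_{i-1})&\le f\bigl((P\cap Q_i)+Q_{i-1}\bigr)-f(Q_{i-1})\\
&\le\gamma_i\bigl(\dim(P\cap Q_i)-\dim(P\cap Q_{i-1})\bigr).
\end{align*}
Summing over $i$ gives (2).
\end{proof}

\begin{proposition}\label{prop:tensor}
For all $V$, $W$ and $u\in[0,1]$, we have $D_{V\otimes W}(u)\le\Delta_u(V,W)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:profile}, the claim is equivalent to
\begin{equation}\label{eq:tensorG}
G_{V\otimes W}(u)\le\iint(xy-u)_+\,d\nu_V\,d\nu_W.
\end{equation}
Let $U=V\cap\F^{R_u}$, and let $U_1,\dots,U_b$ be independent copies of $U$. Viewing a matrix as a list of columns, $G_{V\otimes W}(u)=\bE\dim\bigl((V\otimes W)\cap\bigoplus_jU_j\bigr)$.

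Apply Lemma~\ref{lem:HN} to the function $P\mapsto G_P(u)=\bE\dim(U\cap P)$ on subspaces of $V$. We get a chain $(V_i)$ and decreasing slopes $\gamma_i\in[0,1]$. Let $Q_i=V_i/V_{i-1}$, and let $U^{(i)}$ be the image of $U\cap V_i$ in $Q_i$. Filtering by the subspaces $V_i\otimes W$ gives
\begin{equation}\label{eq:graded}
G_{V\otimes W}(u)\le\sum_i\bE\dim\Bigl((Q_i\otimes W)\cap\bigoplus_jU_j^{(i)}\Bigr).
\end{equation}

For $V_{i-1}\le P\le V_i$, part (1) of the lemma gives
\[
\bE\dim\bigl(U^{(i)}\cap(P/V_{i-1})\bigr)=G_P(u)-G_{V_{i-1}}(u)\le\gamma_i\dim(P/V_{i-1}).
\]
Let $f$ be any non-decreasing supermodular function on the subspaces of $Q_i$. Applying part (2) to $f-f(0)$ and using the last display, we obtain
\[
\bE f(U^{(i)})\le(1-\gamma_i)f(0)+\gamma_if(Q_i).
\]
The dimension in~\eqref{eq:graded} is such a function of each $U_j^{(i)}$. So its expectation does not decrease if, one $j$ at a time, we replace $U_j^{(i)}$ by $Q_i$ with probability $\gamma_i$ and by $0$ otherwise. Therefore
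\[
G_{V\otimes W}(u)\le\sum_i\dim Q_i\cdot G_W(1-\gamma_i)=\int\sum_i\dim Q_i\cdot(\gamma_i-1+y)_+\,d\nu_W(y).
\]

Since the slopes decrease, the integrand equals $G_P(u)-(1-y)\dim P$, where $P$ is a member of the chain depending on $y$. The function $G_P$ is convex, with $G_P(0)=\dim P$ and $G_P(1)=0$. If $y\le u$, it follows that $G_P(u)\le(1-y)\dim P$. If $y>u$, it follows that
\[
G_P(u)-(1-y)\dim P\le y\,G_P(u/y)\le y\,G_V(u/y)=\int(xy-u)_+\,d\nu_V(x).
\]
This proves~\eqref{eq:tensorG}.
\end{proof}

Next we realize $\nu_V$ by subspaces that have short descriptions. Call a subspace of $\F^a$ {\em sparse} if it is spanned by vectors of total weight at most $a^{3/2}$. There are at most $(qa^2)^{a^{3/2}}=q^{o(a^2)}$ sparse subspaces.

\begin{lemma}\label{lem:flag}
Let $V\le\F^a$ and let $K$ be a positive integer. There are a partition of $[0,1]$ into consecutive intervals $I_0,\dots,I_K$ of length at most $2/K$, and random chains
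\[
\F^a=M_0\ge\dots\ge M_{K+1}=0,\qquad V=V_0^+\ge\dots\ge V_{K+1}^+=0,
\]
such that $V_k^+\le M_k$ and
\[
\bE\dim(M_k/M_{k+1})=\nu_V(I_k),\qquad\bE\dim(V_k^+/V_{k+1}^+)=\int_{I_k}x\,d\nu_V .
\]
With probability at least $1-K(K+1)a^{-1/2}$, every $M_k$ is sparse.
\end{lemma}

\begin{proof}
Let $T(R)$ be the union of the supports of the vectors in $V\cap\F^R$. For $0<t<1$, put
\[
V^+(t)=\sum_{i=1}^aV\cap\F^{R_t\cup\{i\}},\qquad M(t)=\F^{T(R_t)}+V^+(t).
\]
Both decrease with $t$. We have $T(R_t)=\{i\in R_t:\xi_i>t\}$. For each $i\notin R_t$ with $\xi_i>t$, choose $v^i\in V\cap\F^{R_t\cup\{i\}}$ with $i$-th entry $1$. Outside $R_t$ the $v^i$ are distinct unit vectors, so
\[
V^+(t)=(V\cap\F^{R_t})\oplus\langle v^i\rangle,\qquad M(t)=\F^{T(R_t)}\oplus\langle v^i\rangle .
\]
Since $\tau_i$ is independent of $\xi_i$, it follows that
\[
\bE\dim M(t)=\nu_V((t,1]),\qquad\bE\dim V^+(t)=G_V(t)+t\,\nu_V((t,1])=\int_{(t,1]}x\,d\nu_V .
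\]

In spanning $M(t)$ we may delete the entries of $v^i$ that lie in $T(R_t)$. What remains is supported in $T(R_t\cup\{i\})\setminus T(R_t)$. Put $h(t)=\bE|T(R_t)|\in[0,a]$. Differentiating the product measure gives
\[
-h'(t)=\sum_i\bE\bigl(|T(R_t\cup\{i\})|-|T(R_t\setminus\{i\})|\bigr).
\]
So $M(t)$ has a spanning set of expected total weight at most $a-h'(t)$. By the mean value theorem, for $1\le k\le K$ there is $t_k\in(\frac{k-1}K,\frac kK)$ with $-h'(t_k)\le Ka$. Take $M_k=M(t_k)$ and $V_k^+=V^+(t_k)$, with $I_0=[0,t_1]$ and $I_k=(t_k,t_{k+1}]$, where $t_{K+1}=1$. Markov's inequality gives the last claim.
\end{proof}

A {\em staircase} is a space of matrices of the form $\Lambda=\sum_{(k,l)\in\Gamma}M_k\otimes M'_l$, where $(M_k)$ and $(M'_l)$ are chains of subspaces of $\F^a$ and $\F^b$. Let $\lambda_{\Lambda,u}$ be the uniform measure on $\Lambda$ with total mass $q^{(u-1)(ab-\dim\Lambda)}$.

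\begin{theorem}\label{thm:structure}
Let $\varepsilon>0$, let $a$ and $b$ be of order $n$, and let $n$ be large. There is a family $\mathcal F$ of at most $q^{\varepsilon n^2}$ staircases such that, for all $V\le\F^a$, $W\le\F^b$ and $u\in[0,1]$,
\[
\pi_u(V\otimes W)\le\pi_0(V\otimes W)\,q^{\Delta_u(V,W)}\le q^{\varepsilon n^2}\max_{\Lambda\in\mathcal F}\lambda_{\Lambda,u}(V\otimes W).
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:sam} and Proposition~\ref{prop:tensor}. Fix $K$ with $4ab/K\le\varepsilon n^2/2$. Let $\mathcal F$ consist of the staircases built from two chains of $K+2$ sparse subspaces, so $|\mathcal F|=q^{o(n^2)}$. After taking logarithms, the second inequality asks for $\Lambda\in\mathcal F$ with
\begin{equation}\label{eq:goal}
\dim\bigl((V\otimes W)\cap\Lambda\bigr)-u\dim\Lambda\ge\iint(xy-u)_+\,d\nu_V\,d\nu_W-\varepsilon n^2 .
\end{equation}

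Apply Lemma~\ref{lem:flag} independently to $V$ and $W$, obtaining $I_k,M_k,V_k^+$ and $I'_l,M'_l,W_l^+$. Let $\Gamma$ be the set of $(k,l)$ with $(\inf I_k)(\inf I'_l)\ge u$, and let $\Omega=\bigcup_\Gamma I_k\times I'_l$. Then $xy\ge u$ on $\Omega$, and $xy\le u+4/K$ off $\Omega$. Put
\[
\Lambda=\sum_\Gamma M_k\otimes M'_l,\qquad\Lambda^+=\sum_\Gamma V_k^+\otimes W_l^+\le(V\otimes W)\cap\Lambda .
\]
The set $\Gamma$ is closed upward, so $\dim\Lambda=\sum_\Gamma\dim(M_k/M_{k+1})\dim(M'_l/M'_{l+1})$, and likewise for $\Lambda^+$. By independence,
\[
\bE[\dim\Lambda^+-u\dim\Lambda]=\iint_\Omega(xy-u)\,d\nu_V\,d\nu_W\ge\iint(xy-u)_+\,d\nu_V\,d\nu_W-\frac{4ab}K .
\]
The random variable on the left is at most $ab$ in absolute value, and $\Lambda\in\mathcal F$ with probability $1-O(n^{-1/2})$. So some outcome with $\Lambda\in\mathcal F$ satisfies~\eqref{eq:goal}.
\end{proof}

\section{The Probability of the Boundary Condition}\label{sec:A}

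For finite measures $\mu_1,\dots,\mu_L$ on the spaces of matrices, let $Z(\mu_1,\dots,\mu_L)$ be the product measure of the set of complexes. Put $V_m=\ker A_{m-1}$ and $W_m=(\im A_{m+1})^\perp$, reading $A_0$ and $A_{L+1}$ as zero. Then
\begin{equation}\label{eq:replace}
Z(\mu_1,\dots,\mu_L)=\int\mu_m(V_m\otimes W_m)\,d\omega_m .
\end{equation}
Here $\omega_m$ is the product of the $\mu_j$ with $j\neq m$, restricted to the boundary relations that do not involve $A_m$. Thus $Z$ does not decrease when $\mu_m$ is replaced by a measure that is at least as large on every $V\otimes W$. We call this step {\em replacement}.

There is a second decomposition, along the basis of $\F^{n_m}$. Let $v_e$ be the $e$-th column of $A_m$ and $w_e$ the $e$-th row of $A_{m+1}$. For $m=0$ or $m=L$, one of these is the empty vector.

\begin{lemma}\label{lem:factor}
Let $0\le m\le L$. Suppose that $\mu_m$ is a product over columns with mass functions $f_e$, that $\mu_{m+1}$ is a product over rows with mass functions $g_e$, and that all $f_e,g_e$ are subspace mixtures. Then the measure of the set of complexes with given columns $v_1,\dots,v_{n_m}$ is
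\[
\int\prod_{e=1}^{n_m}p_e(v_e;\zeta)\,d\sigma(\zeta).
\]
Here $\sigma$ is a non-negative measure that does not depend on $\mu_m$ or $\mu_{m+1}$, and $p_e(\,\cdot\,;\zeta)$ is a subspace mixture determined by $\zeta$, $f_e$ and $g_e$.
\end{lemma}

\begin{proof}
The indicator of $A_mA_{m+1}=\sum_ev_ew_e^{\mathsf T}=0$ is the average of $\prod_e\chi(v_e^{\mathsf T}\Theta w_e)$ over all $n_{m-1}\times n_{m+1}$ matrices $\Theta$. Let $\zeta$ consist of $\Theta$ and the $A_j$ with $j\ne m,m+1$. Let $\sigma$ be their product measure, with $\Theta$ uniform, restricted to the boundary relations among these $A_j$. Summing over the rows $w_e$ gives the formula, with
\[
p_e(v;\zeta)=f_e(v)\,\one[A_{m-1}v=0]\sum_wg_e(w)\,\one[w^{\mathsf T}A_{m+2}=0]\,\chi(v^{\mathsf T}\Theta w).
\]
The sum over $w$ is the Fourier transform of a subspace mixture, evaluated at $\Theta^{\mathsf T}v$. So $p_e$ is a subspace mixture.
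\end{proof}

\begin{proposition}\label{prop:upper}
Let $u\in[0,1]^L$ and $m\in[L]$. Suppose that for $j\ne m$, the measure $\mu_j$ has i.i.d.\ entries of bias at most $u_j$. Then, uniformly in these measures,
\[
\int\pi_0(V_m\otimes W_m)\,q^{\Delta_{u_m}(V_m,W_m)}\,d\omega_m\le q^{o(n^2)}\max_SZ_S .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Bound the integrand by Theorem~\ref{thm:structure}, replacing the maximum there by a sum. Then treat each $\mu_j$ in the same way, using Lemma~\ref{lem:compare} and replacement. The integral is at most
\[
q^{2L\varepsilon n^2}\max Z(\lambda_{\Lambda_1,u_1},\dots,\lambda_{\Lambda_L,u_L}),
\]
where the maximum is over all staircases. It suffices to bound this maximum by $\max_SZ_S$.

The space $\F^{n_j}$ carries two chains: the chain of column spaces of $\Lambda_{j+1}$, and the annihilators of the chain of row spaces of $\Lambda_j$. Any two chains have a common adapted basis, and changes of basis preserve the boundary condition. So we may assume that each $\Lambda_j$ is the space of matrices supported on some set of cells. Then $\lambda_{\Lambda_j,u_j}$ is a product over cells. An allowed cell is uniform, and a forbidden cell carries mass $q^{u_j-1}$ at $0$.

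Apply Lemma~\ref{lem:factor} in degree $j$. With $P_e=\sum_vp_e(v;\zeta)\ge0$, H\"older's inequality gives
\[
Z=\int\prod_eP_e\,d\sigma\le\max_e\int P_e^{\,n_j}\,d\sigma .
\]
In other words, for a suitable $e$, we do not decrease $Z$ by giving every column of $A_j$ the allowed cells of column $e$, and every row of $A_{j+1}$ the allowed cells of row $e$. Do this for $j=0,1,\dots,L$ in turn. After step $j-1$ all rows of $A_j$ have the same allowed cells, so after step $j$ either all cells of $A_j$ are allowed or none is. Later steps leave $A_j$ alone. The final value is $Z_S$, where $S$ indexes the matrices with no allowed cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Every subspace $C$ of $\F^{N_m}$ satisfies $\pi_{u_m}(C)\ge\pi_0(C)$ and $\pi_{u_m}(C)\ge q^{(u_m-1)N_m}$. By replacement, $Z\ge Z_S$ for every $S$. Conversely, Theorem~\ref{thm:structure} and Proposition~\ref{prop:upper} give $Z\le q^{o(n^2)}\max_SZ_S$. Now apply~\eqref{eq:ZS}.

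Next let $\varphi_m$ be the translate of $\pi_{u_m}$ by $c_m\in\F$, where $u_m<1$. Its bias is $u_m$, so the upper bound still holds. For the lower bound, start from a complex with dimensions $n_m-2$. Adjoin basis vectors $e_m,f_m$ in each degree, where $e_m$ has boundary $0$ and $f_m$ has boundary $c_me_{m-1}$ (or $0$ if $m=0$). Conjugate by the unipotent maps that fix $f_m$, send each old basis vector $v$ to $v-f_m$, and send $e_m$ to $e_m$ plus the sum of the old basis vectors. The result is a complex with dimensions $n_m$ whose old block in degree $m$ is $A_m$ with $c_m$ added to every entry. This construction is injective, and the $O(n)$ new entries cost a factor $e^{-O(n)}$ because each $\varphi_m$ has full support. The lower bound follows from the untranslated case.
\end{proof}

\section{Proof of Theorems B and C}\label{sec:BC}

We first use Lemma~\ref{lem:factor} to turn bounds of size $e^{-cn^2}$ for a whole matrix into bounds of size $e^{-cn}$ for one column. Suppose that $\varphi_m=\pi_{u_m}$ for all $m$. Then the functions $p_e$ do not depend on $e$. So under $\bP$ the columns of $A_m$ are conditionally i.i.d.\ given an auxiliary variable $\zeta$, and their conditional law is a subspace mixture. By Jensen's inequality, for any set $B$ of vectors,
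\begin{equation}\label{eq:jensen}
\bP[v_1\in B]\le\bP[\text{every column of }A_m\text{ lies in }B]^{1/n_m}.
\end{equation}
Transposing the complex gives the same statements for rows.

Given $\delta>0$, call a vector {\em light} if its weight is at most $\delta n$, and {\em heavy} otherwise. The number of light vectors in each $\F^{n_m}$ is at most $e^{\delta'n}$, where $\delta'\to0$ as $\delta\to0$.

\begin{proposition}\label{prop:collapse}
Part (1) of Theorem~\ref{thm:B} holds.
\end{proposition}

\begin{proof}
Let $m\notin S$. The quantity $Z\cdot\bP[A_m=0]$ is $q^{(u_m-1)N_m}$ times the value of $Z$ at $u_m=1$. At $u_m=1$ we have $Z_{S'}\le Z_{S'\cup\{m\}}$ for every $S'$. Hence Theorem~\ref{thm:A} and~\eqref{eq:ZS} give
\[
\bP[A_m=0]\le q^{o(n^2)}\max_{S'\ni m}Z_{S'}/Z_S\le e^{-cn^2}.
\]
Fix $y\ne0$. Condition on $\zeta$ and on all columns of $A_m$ except one, whose index lies in the support of $y$. The equation $A_my=0$ prescribes this column, and its conditional law is largest at $0$. So $\bP[A_my=0]\le\bP[v_1=0]\le e^{-cn}$ by~\eqref{eq:jensen}. The same holds for $y^{\mathsf T}A_m$. For small $\delta$, a union bound shows that, with probability $1-O(e^{-cn})$, no $A_m$ with $m\notin S$ has a nonzero light null vector on either side.

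Now let $m\in S$. We may assume that $u_m<1$. Also $u_m>0$, since otherwise $Z_{S\setminus\{m\}}\ge Z_S$. Choose $u'_m<u_m$ so that $S$ is still a ground state, and let $Z'$ be the corresponding value of $Z$. Put $z=\pi_{u_m}(1)/\pi_{u_m}(0)$, and define $z'>z$ in the same way from $u'_m$. Theorem~\ref{thm:A} gives
\[
\bE\,(z'/z)^{|A_m|}=q^{(u_m-u'_m)N_m}Z'/Z=q^{o(n^2)}.
\]
So the probability that all columns of $A_m$ are heavy is at most $e^{-cn^2}$, and likewise for rows. By~\eqref{eq:jensen} and a union bound, all rows and columns of $A_m$ are light with probability $1-O(e^{-cn})$.

At least one of $m-1$ and $m+1$ lies in $[L]\setminus S$. Otherwise $A_m$ would be unconstrained once the other maps indexed by $S$ vanish, and we would have $Z_{S\setminus\{m\}}\ge Z_S$. The columns of $A_m$ are right null vectors of $A_{m-1}$, and its rows are left null vectors of $A_{m+1}$. By the first paragraph, $A_m=0$ with probability $1-O(e^{-cn})$.
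\end{proof}

The next step concerns one matrix of size $a\times b$, with $a$ and $b$ of order $n$. Given $u\geq 0$ and $\varepsilon,\delta,\eta>0$ with $u+\varepsilon\le1$, call a pair $(V,W)$ {\em regular} if
\begin{enumerate}
\item[(R1)] neither $V^\perp$ nor $W^\perp$ contains a nonzero light vector, and
\item[(R2)] $(\nu_V\times\nu_W)\{(x,y):xy\le u+\varepsilon\}<\eta^2n^2$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
Fix $u$ and $\varepsilon$. For every sufficiently small $\delta$ there is $\eta>0$ such that, uniformly over regular pairs $(V,W)$ and over $\varphi$ with $\bias(\varphi)\le u$,
\[
\sum_r\bigl|(\varphi-\pi_0)\{X\in V\otimes W:\rank X=r\}\bigr|=o\bigl(\pi_0(V\otimes W)\bigr).
\]
\end{lemma}

\begin{proof}
Take $\delta$ so small that $\F^a$ and $\F^b$ each contain at most $q^{\varepsilon\min(a,b)/4}$ light vectors. Fix $s\in(0,1)$ with $s^2(u+\varepsilon)>u+\varepsilon/2$. Take $\eta$ so small that $q^{2\eta}s^\delta<1$ and $\eta n<\min(a,b)$. Put $k=\dim V$ and $l=\dim W$. By transposing, we may assume that $k\le l$.

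{\em Step 1: thresholds.} Choose $x_0$ with $\nu_V([0,x_0))\le\eta n\le\nu_V([0,x_0])$, and choose $y_0$ in the same way for $W$. Then $D_V(x_0)\le\eta n$ and $D_W(y_0)\le\eta n$, while (R2) forces $x_0y_0>u+\varepsilon$. Put $x_1=sx_0$ and $y_1=sy_0$, so that $x_1y_1>u+\varepsilon/2$.

Fix $j\geq 0$, and let $U\le V$ have codimension $j$. Let $i(U)$ be the dimension of the subspace of $U^\perp/V^\perp$ spanned by the images of the light vectors of $U^\perp$. We claim that
\begin{equation}\label{eq:DU}
D_U(x_1)\le i(U)+e^{-cn},\qquad D_W(y_1)\le e^{-cn}.
\end{equation}
Let $J_0$ contain each coordinate independently with probability $x_0$, and let $J_1$ keep each element of $J_0$ independently with probability $s$. The variable $\dim(V^\perp\cap\F^{J_0})$ has mean at most $\eta n$, and one coordinate changes it by at most $1$. By the bounded differences inequality, it is at most $2\eta n$ except with probability $e^{-cn}$. In that case $U^\perp\cap\F^{J_0}$ has at most $q^{2\eta n+j}$ elements, and each heavy one lies in $\F^{J_1}$ with probability at most $s^{\delta n}$. So, except with probability $e^{-cn}$, every vector of $U^\perp\cap\F^{J_1}$ is light. This space then meets $V^\perp$ trivially by (R1), and has dimension at most $i(U)$. Lemma~\ref{lem:profile} now gives the first bound in~\eqref{eq:DU}. The second is the case $j=0$ for $W$.

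{\em Step 2: moments.} For $x,y\in[0,1]$ we have
\[
(u-xy)_+\le(u-xy_1)_++(y_1-y)_+\le\frac u{x_1}(x_1-x)_++(y_1-y)_+ .
\]
Also $l=\int y\,d\nu_W\ge by_1-D_W(y_1)$ and $y_1-u/x_1\ge\varepsilon/2$. With~\eqref{eq:DU}, these give
\[
\Delta_u(U,W)\le\frac{bu}{x_1}D_U(x_1)+aD_W(y_1)\le i(U)\Bigl(l-\frac{\varepsilon b}2\Bigr)+e^{-cn}.
\]
By the first inequality of Theorem~\ref{thm:structure},
\[
\pi_u(U\otimes W)\le\pi_0(U\otimes W)\,q^{i(U)(l-\varepsilon b/2)+e^{-cn}},\qquad\pi_0(U\otimes W)=q^{-jl}\pi_0(V\otimes W).
\]
If $i(U)=i$, then $U^\perp/V^\perp$ is spanned by $i$ light vectors and $j-i$ further elements of $\F^a/V^\perp$. So there are at most $q^{i\varepsilon b/4+k(j-i)}$ such $U$.

Consider the sum of $(\pi_u-\pi_0)(U\otimes W)/\pi_0(V\otimes W)$ over all $U$ of codimension $j$. The terms with $i(U)=0$ contribute $O(e^{-cn}q^{j(k-l)})$. Those with $i(U)=i\ge1$ contribute $O(q^{(j-i)(k-l)-i\varepsilon b/4})$. Since $k\le l$, Lemma~\ref{lem:compare} yields
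\begin{equation}\label{eq:moments}
\sum_{U\le V,\ \dim V/U=j}\bigl|\varphi(U\otimes W)-\pi_0(U\otimes W)\bigr|=o\bigl(\pi_0(V\otimes W)\bigr).
\end{equation}

{\em Step 3: inversion.} We finish by the usual method of moments, as in~\cite{Wood}. Put
\[
p_\varphi(d)=\frac{\varphi\{X\in V\otimes W:\rank X=k-d\}}{\pi_0(V\otimes W)},\qquad m_\varphi(j)=\sum_d\qbin dj\,p_\varphi(d).
\]
The $q$-binomial coefficient $\qbin dj$ counts the subspaces of codimension $j$ in $V$ that contain $\im X$. So~\eqref{eq:moments} says that $m_\varphi(j)-m_{\pi_0}(j)\to0$ for every $j$. Moreover $m_{\pi_0}(j)=\qbin kj\,q^{-jl}\le4q^{-j^2}$.

Take any sequence of regular pairs and distributions with $n\to\infty$. Pass to a subsequence along which $p_\varphi$ and $p_{\pi_0}$ converge pointwise. Since all moments are bounded, both converge in $\ell^1$, and their moments converge too. The two limits thus have the same moments $m(j)\le4q^{-j^2}$. The $q$-binomial inversion formula
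\[
p(d)=\sum_{j\ge d}(-1)^{j-d}q^{\binom{j-d}2}\qbin jd\,m(j)
\]
converges absolutely, so the limits agree. Hence $\sum_d|p_\varphi(d)-p_{\pi_0}(d)|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $Z^u$ be the value of $Z$ for the laws $\pi_{u_1},\dots,\pi_{u_L}$, so that $Z^u\ge Z_\emptyset$. Fix $m$. We have $u_m<1$, since otherwise $Z_{\{m\}}\ge Z_\emptyset$. Choose $\varepsilon>0$ so that $u_m+2\varepsilon\le1$ and $\emptyset$ remains a ground state when $u_m$ is raised to $u_m+2\varepsilon$. Choose $\delta$ small enough for Proposition~\ref{prop:collapse} and for Lemma~\ref{lem:regular} with $u=u_m$, and let $\eta$ be given by that lemma.

Let $\omega_m$ be built from any entry laws of bias at most $u_j$, for $j\ne m$. We claim that
\begin{equation}\label{eq:irregular}
\int_{(V_m,W_m)\text{ not regular}}\pi_{u_m}(V_m\otimes W_m)\,d\omega_m=o(Z^u).
\end{equation}
If (R1) fails, every matrix in $V_m\otimes W_m$ has a nonzero light null vector on one side. So this part of the integral is at most the measure of the set of complexes in which $A_m$ has such a null vector. That condition involves only $A_m$, so replacement still lets us change every other entry law to $\pi_{u_j}$. Proposition~\ref{prop:collapse} then gives the bound $O(e^{-cn})Z^u$.

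If (R2) fails, then $\Delta_{u_m+2\varepsilon}-\Delta_{u_m}\ge\varepsilon\eta^2n^2$ at $(V_m,W_m)$. By Theorem~\ref{thm:structure},
\[
\pi_{u_m}(V_m\otimes W_m)\le q^{-\varepsilon\eta^2n^2}\,\pi_0(V_m\otimes W_m)\,q^{\Delta_{u_m+2\varepsilon}(V_m,W_m)}.
\]
Proposition~\ref{prop:upper}, with $u_m+2\varepsilon$ in place of $u_m$, bounds this part of the integral by $q^{-\varepsilon\eta^2n^2+o(n^2)}Z_\emptyset$. This proves~\eqref{eq:irregular}.

For $0\le m\le L$, let $Y_m(r)$ be the unconditioned probability of obtaining a complex with rank vector $r$ when $A_1,\dots,A_m$ are uniform and each later $A_j$ has entries from $\varphi_j$. Compare $Y_{m-1}$ and $Y_m$ by fixing all matrices except $A_m$, as in~\eqref{eq:replace}. Use Lemma~\ref{lem:regular} on regular pairs, and Lemma~\ref{lem:compare} with~\eqref{eq:irregular} on the others. This gives
\[
\sum_r|Y_{m-1}(r)-Y_m(r)|\le o(1)\int\pi_0(V_m\otimes W_m)\,d\omega_m+o(Z^u)=o(Z^u),
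\]
where the last integral is at most $Z^u$ by replacement. Summing over $m$,
\[
\sum_r|Y_0(r)-Z_\emptyset P_\emptyset(r)|=o(Z^u).
\]
The case $\varphi_m=\pi_{u_m}$ shows that $Z^u=(1+o(1))Z_\emptyset$. So the right side is $o(Z_\emptyset)$ for every admissible choice of the $\varphi_m$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Part (1) is Proposition~\ref{prop:collapse}. By it, the event that $A_m=0$ for all $m\in S$ carries a fraction $1-o(1)$ of $Z$. On this event the complex splits into independent random chain complexes, one for each maximal interval $I$ of $[L]\setminus S$. For $S'\subseteq I$, the difference $\cE(S\cup S')-\cE(S)$ equals the difference between the energies of $S'$ and $\emptyset$ in the piece $I$. So $\emptyset$ is the unique ground state of every piece. Applying Theorem~\ref{thm:C} to the pieces gives (2) and (3).
\end{proof}

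We end by locating the transitions in two families of examples.

\begin{corollary}\label{cor:three}
Let $L=2$, with $\alpha_0<\alpha_2$ and $\alpha_0+\alpha_2\le\alpha_1$. Let both matrices have entries from $\pi_u$, where $u<1$, and put $p=\pi_u(0)$.
\begin{enumerate}
\item If $p<q^{-\alpha_2/\alpha_1}$, the law of the rank vector is within $o(1)$ of $P_\emptyset$ in total variation.
\item If $p>q^{-\alpha_2/\alpha_1}$, then $\bP[(\beta_0,\beta_1,\beta_2)=(n_0,\,n_1-n_2,\,0)]\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\theta=1-u$, so that $p=q^{-\theta}$. We have $\cE(\emptyset)=\frac12(\alpha_1-\alpha_0-\alpha_2)^2$, and
\begin{gather*}
\cE(\{1\})=\cE(\emptyset)+\alpha_0(\theta\alpha_1-\alpha_2),\qquad\cE(\{2\})=\cE(\{1\})+\theta\alpha_1(\alpha_2-\alpha_0),\\
\cE(\{1,2\})=\cE(\{1\})+\theta\alpha_1\alpha_2 .
\end{gather*}
The unique ground state is $\emptyset$ if $\theta\alpha_1>\alpha_2$, and $\{1\}$ if $\theta\alpha_1<\alpha_2$. Apply Theorem~\ref{thm:B}, noting that a uniform $n_1\times n_2$ matrix has rank $n_2$ with probability tending to $1$.
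\end{proof}

\begin{corollary}\label{cor:constant}
Let $n_m=n$ and $\varphi_m=\pi_u$ for all $m$, where $0<u<1$.
\begin{enumerate}
\item If $L\ge3$ is odd, then $\bP[A_2=A_4=\dots=A_{L-1}=0]\to1$. For uniform entries, this probability is bounded away from $1$.
\item If $L$ is even, then $\emptyset$ is the unique ground state exactly when $u<\frac2{L(L+2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A set $S$ cuts the degrees $0,\dots,L$ into $|S|+1$ intervals. An interval of $\ell$ degrees contributes $0$ to the minimum in~\eqref{eq:energy} if $\ell$ is even. If $\ell$ is odd, it contributes $1/(\ell+1)$. Indeed, the terms $1-\rho_m-\rho_{m+1}$ then have alternating sum $1$, and the minimum is attained when the $(\ell+1)/2$ terms with positive sign are equal and the others vanish. Hence
\[
\cE(S)=u+\sum_{\text{intervals}}\Bigl(\frac{\one[\ell\text{ odd}]}{\ell+1}-u\Bigr).
\]
Each summand is at least $-u\ell/2$, with equality only for $\ell=2$.

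For odd $L$, the unique ground state is therefore $\{2,4,\dots,L-1\}$, and Theorem~\ref{thm:B} applies. There are $q^{(L+1)n^2/2}$ complexes in which these maps vanish. By Lemma~\ref{lem:count}, at least a constant multiple of that number have ranks $(n-1,1,n-1,0,n,\dots,0,n)$. This proves (1).

For even $L$, a nonempty $S$ has an interval of odd size $\ell\le L-1$, and so
\[
\cE(S)-\cE(\emptyset)\ge(L+1-\ell)\Bigl(\frac1{(\ell+1)(L+2)}-\frac u2\Bigr).
\]
Equality holds when all other intervals have size $2$. The right side is positive for all such $\ell$ exactly when $u<2/(L(L+2))$.
\end{proof}

\begin{remark}\label{rem:tie}
Take $L=2$, $n_m=n$ and $1/4<u<1$, so that $\{1\}$ and $\{2\}$ are the ground states. Put $p=q^{u-1}$. The boundary condition holds whenever, for each $e$, either column $e$ of $A_1$ or row $e$ of $A_2$ is zero. So $Z\ge(2p^n-p^{2n})^n=(2-o(1))^nZ_{\{1\}}$, and the probability that either map vanishes tends to $0$. Thus Theorem~\ref{thm:B} can fail when the ground state is not unique, although Theorem~\ref{thm:A} still holds.
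\end{remark}

\end{document}
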